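# How Long Can One Escape Red Chains? Bounded Determinacy of Regular Path Queries is Decidable and Gives Polynomial Time Rewritings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set $\mathcal Q$ of views determines a query $Q_0$ if the answer to $Q_0$ is a function of the answers to the views. For Regular Path Queries, Głuch, Marcinkowski and Ostropolski-Nalewaja showed that determinacy holds exactly when a solitary game, Escape, cannot be won, and that this is undecidable. The main positive results of the area concern monotone determinacy, which is the case where the game is lost in the first move.

We prove positive results for any fixed number of moves. For regular languages without the empty word and for every odd $k$, it is decidable, and $k$-ExpSpace-complete, whether Escape is always lost within $k$ moves. Whenever it is, $Q_0$ can be computed from the views by a formula of least fixed point logic, and hence in time polynomial in the data. These conditions form a strict hierarchy of sufficient conditions for determinacy. It exhausts unrestricted determinacy for finite languages, though not for all regular ones.

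## 1. Introduction

**Answering queries from views.** Suppose we are shown the answers $\mathcal Q(\mathbb D)$ to a finite set $\mathcal Q$ of queries, called views, on a hidden database $\mathbb D$. We would like to know the answer to one more query $Q_0$. This raises two questions.

> **Determinacy.** Does $\mathcal Q(\mathbb D)=\mathcal Q(\mathbb D')$ always imply $Q_0(\mathbb D)=Q_0(\mathbb D')$?
>
> **Rewriting.** If so, how efficiently can $Q_0(\mathbb D)$ be computed from $\mathcal Q(\mathbb D)$?

Determinacy is called *finite* if only finite databases count, and *unrestricted* otherwise. Without an adjective we mean the unrestricted version.

**What is known for Regular Path Queries.** A Regular Path Query (RPQ) returns the pairs of vertices of an edge-labeled graph that are joined by a path with label in a given regular language. Determinacy for RPQs, posed in [CGLV02], was shown to be undecidable, and in fact co-r.e.-hard, in [GMO18]. It stays undecidable for finite languages [GMO19]. A determined query can always be computed from the views in NP and in coNP [FSS15].

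Much more is known when the views determine the query *monotonically*, so that larger views give larger answers. This property is ExpSpace-complete [CGLV02], and it guarantees a rewriting in Datalog [FSS15]. The latter paper leaves open whether polynomial time is possible without monotonicity. These results depend on the query language. With Datalog views and queries, monotone determinacy is undecidable and gives no computable time bound on rewritings [BKOR20].

Without monotonicity, the positive results we know of restrict the languages or change the semantics. Determinacy is decidable for single paths [A11] and, over one letter, for path queries that are long relative to the views [F17]. For finite languages it implies a first order rewriting [NSV10]. It is also decidable under some semantics in which queries return entire walks [F26].

**Our contribution.** We keep the usual semantics and allow all regular languages that do not contain the empty word. We show that monotone determinacy is the first level of an infinite hierarchy, and that every level is decidable and gives polynomial time rewritings.

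**Definition 1.1.** Let $k$ be odd. A *$k$-ladder* is a sequence of databases $\mathbb D_0,\dots,\mathbb D_k$ such that

- $Q(\mathbb D_i)\subseteq Q(\mathbb D_{i+1})$ for all $Q\in\mathcal Q$ and $i<k$;
- $\mathbb D_i\subseteq \mathbb D_{i+2}$ for all $i\le k-2$.

We say that $\mathcal Q$ *$k$-determines* $Q_0$ if $Q_0(\mathbb D_0)\subseteq Q_0(\mathbb D_k)$ for every $k$-ladder.

One can think of two sites that take turns. Each extends its own database so as to cover the views last published by the other. Then $k$-determinacy says that after $k$ turns the second site has every answer the first one started with. Equivalently, the game of Escape from [GMO18] is always lost within $k$ moves (Lemma 3.1). Even-numbered moves never cause a loss, which is why $k$ is odd.

Here is an example. For any languages $X,Y,Z$, the views $XY$, $Y$, $YZ$ 3-determine $XYZ$, and hence also $(XYZ)^+$. Indeed, suppose $XY(x,v)$ and $Z(v,y)$ hold in $\mathbb D_0$. Then $\mathbb D_1$ has a vertex $u$ with $X(x,u)$ and $Y(u,v)$. So $YZ(u,y)$ holds in $\mathbb D_2$, and $XYZ(x,y)$ holds in $\mathbb D_3$. When $X,Y,Z$ are distinct letters, this determinacy is not monotone.

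Our two main results are:

**Theorem 1.2.** *For every odd $k$, deciding whether $\mathcal Q$ $k$-determines $Q_0$ is $k$-ExpSpace-complete. Here the languages do not contain the empty word, and are given by regular expressions or by nondeterministic automata.*

**Theorem 1.3.** *Given RPQs $\mathcal Q$ and $Q_0$ without the empty word, and an odd $k$, one can compute a formula $\Phi_k(x,y)$ of least fixed point logic such that, for every finite or infinite $\mathbb D$,*
$$\Phi_k(\mathcal Q(\mathbb D))\subseteq Q_0(\mathbb D).$$
*If $\mathcal Q$ $k$-determines $Q_0$, then equality holds. In that case, for fixed $\mathcal Q$ and $Q_0$ and finite $\mathbb D$, the answer $Q_0(\mathbb D)$ is computable from $\mathcal Q(\mathbb D)$ in polynomial time.*

Notice that $\Phi_k$ never returns a wrong answer, even when there is no determinacy. The next statement locates the hierarchy.

**Proposition 1.4.** *For RPQs without the empty word:*

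1. *1-determinacy is monotone determinacy. Further, $k$-determinacy implies $(k+2)$-determinacy and determinacy. Allowing only finite databases in ladders does not change the notion.*
2. *For every odd $k$, some instance is $(k+2)$-determined but not $k$-determined.*
3. *Suppose the views are finite languages and determine $Q_0$. Then $Q_0(\mathbb D)=\bigcup_k\Phi_k(\mathcal Q(\mathbb D))$ for all $\mathbb D$. If $Q_0$ is finite too, then it is $k$-determined for some $k$.*
4. *Being $k$-determined for some $k$ is undecidable, and is strictly stronger than being determined.*

The difficulty is that even a short play of Escape offers infinitely many choices. A single move can produce graphs of unbounded treewidth, and later moves act on the vertices that earlier moves created. We deal with this by analyzing the game backwards, replacing each move by an operation on a finite template.

Several earlier ideas are used. Our first template is the one behind the link between views and constraint satisfaction in [CGLV00]. The step between templates is a version, for regular languages, of the right adjoints studied in [FT15, DKO24]. Remembering one vertex for each type and automaton state is the idea behind the monotone case in [FSS15]. Extracting an algorithm from a two-party protocol follows [KW90, K97]. The lower bound combines the nested counters of [S74] with the warm and cold letters of [GMO18].

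**Remark.** The case $k=1$ of Theorem 1.2 is due to [CGLV02], and rewritings for $k=1$ are due to [FSS15]. We claim no polynomial time rewriting for determined instances outside the hierarchy. The degree of the polynomial in Theorem 1.3 depends on $\mathcal Q$, $Q_0$ and $k$, and our bound on it is very large.

**Organization of the paper.** Section 2 fixes notation, and Section 3 relates ladders to Escape. Section 4 builds the templates and proves the upper bound in Theorem 1.2. Section 5 proves Theorem 1.3. The reduction for the lower bound is given in Section 6 and verified in Sections 7–9. Section 10 proves Proposition 1.4.

## 2. Preliminaries

**Structures.** A structure, or database, is a directed graph, possibly infinite, with edges labeled by letters of a finite alphabet $\Sigma$. We write $\mathbb D\subseteq\mathbb D'$ if every edge of $\mathbb D$ is an edge of $\mathbb D'$. Paths may repeat vertices. A homomorphism is a map on vertices that preserves labeled edges.

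**Regular path queries.** Views and queries are regular subsets of $\Sigma^+$. A *$Q$-path* is a path with label in $Q$, and $Q(\mathbb D)$ is the set of pairs of endpoints of $Q$-paths in $\mathbb D$. The structure $\mathcal Q(\mathbb D)$ has one relation $Q(\mathbb D)$ for each $Q\in\mathcal Q$. Its vertices are those that occur in these relations.

**Automata.** Automata are nondeterministic and have no $\varepsilon$-transitions. Let $\mathcal A$ be the disjoint union of automata for the views, with states $A$ and initial states $I$. Each final state of $\mathcal A$ thus belongs to one view. Let $\mathcal B$ be an automaton for $Q_0$, with states $B$, initial states $I_0$ and final states $F_0$.

For $P\subseteq B$ and $c\in\Sigma$, let $P\cdot c$ be the set of $c$-successors of states in $P$. For a set $S$ of pairs $(t,q)$ with $q\in A$, let
$$S\cdot c=\{(t,q') : (t,q)\in S \text{ and } q\xrightarrow{c}q'\}.$$

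**Complexity.** Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. The class $k$-ExpSpace consists of the problems solvable in space $\exp_k(n^{O(1)})$.

**Parity games.** In a parity game each position has an owner and a priority in $\{0,\dots,k\}$. A player who cannot move loses. Player Even wins an infinite play if the highest priority occurring infinitely often is even.

**Fact 2.1** ([EJ91, W02]). *For each $k$ there is a formula of the modal $\mu$-calculus that defines Even's winning positions in every parity game, finite or infinite, with priorities $0,\dots,k$.*

Least fixed point logic (LFP) contains the $\mu$-calculus and can express simultaneous fixed points. Each LFP formula can be evaluated on finite structures in polynomial time.

## 3. Red-Green Structures and Short Escapes

### 3.1 The game

We recall Escape from [GMO18]. Every letter comes in two colors, green and red. A *position* is a finite structure over the colored letters, with two distinguished vertices $a$ and $b$. It is *lost* if it has a red $Q_0$-path from $a$ to $b$.

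A *request of color $\chi$* is a triple $(x,y,Q)$, with $Q\in\mathcal Q$, such that there is a $Q$-path of color $\chi$ from $x$ to $y$ but none of the other color. In a *move answering $\chi$*, the player, called Fugitive, serves all these requests. For each one he chooses a word of $Q$ and adds a path with this label from $x$ to $y$. The new path has the other color and fresh inner vertices.

Fugitive starts from a green path from $a$ to $b$ labeled with some $w\in Q_0$. His odd-numbered moves answer green and his even-numbered moves answer red. In [GMO18] each move serves both colors. This gives the same game, since there are no red requests at the start, and a move answering $\chi$ leaves no requests of color $\chi$.

Call $w$ *$k$-hopeless* if, however Fugitive plays from $w$, the position after move $k$ is lost.

### 3.2 Ladders are plays

**Lemma 3.1.** *Let $k$ be odd. Then $\mathcal Q$ $k$-determines $Q_0$ if and only if every $w\in Q_0$ is $k$-hopeless. If it does not, some ladder of finite databases shows this.*

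*Proof.* Let $\mathbb X_0,\dots,\mathbb X_k$ be a play with $\mathbb X_k$ not lost. Let $\mathbb D_i$ be the green part of $\mathbb X_i$ for even $i$, and its red part for odd $i$. This is a ladder of finite databases, and $(a,b)\in Q_0(\mathbb D_0)\setminus Q_0(\mathbb D_k)$.

Conversely, take a ladder and a $Q_0$-path in $\mathbb D_0$ whose pair of endpoints is not in $Q_0(\mathbb D_k)$. Regard $\mathbb D_i$ as green for even $i$ and red for odd $i$. Fugitive starts from the label of this path. He maintains a map $h$ which, after move $i$, sends the edges having the color of $\mathbb D_i$ into $\mathbb D_i$, and any other edges into $\mathbb D_{i-1}$. Initially $h$ maps onto the chosen path.

Each request $(x,y,Q)$ served in move $i+1$ satisfies $(h(x),h(y))\in Q(\mathbb D_i)\subseteq Q(\mathbb D_{i+1})$. Fugitive copies a witnessing path from $\mathbb D_{i+1}$ and extends $h$ to it. Since $\mathbb D_{i-1}\subseteq\mathbb D_{i+1}$, the invariant is kept. After move $k$ all red edges map into $\mathbb D_k$, so the position is not lost. ∎

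## 4. The Templates $\mathbb W_i$

### 4.1 Definition

We define finite red-green structures $\mathbb W_0,\mathbb W_1,\dots$. The index counts the moves that Fugitive still has to survive. Let $\chi_i$ be green for odd $i$ and red for even $i$.

**Definition 4.1.** The vertices of $\mathbb W_0$ are the sets $P\subseteq B$. All possible green edges are present. There is a red $c$-edge from $P$ to $P'$ if $P\cdot c\subseteq P'$.

For $i\ge1$, the vertices of $\mathbb W_i$ are the pairs $(t,S)$, with $t\in\mathbb W_{i-1}$ and $S\subseteq\mathbb W_{i-1}\times A$, that satisfy:

> (♥) If $(u,q)\in S$ and $q$ is a final state of the view $Q$, then $\mathbb W_{i-1}$ has a $Q$-path of color $\chi_{i-1}$ from $u$ to $t$.

There is a $c$-edge of color $\chi$ from $(t,S)$ to $(t',S')$ if both of the following hold:

- $\mathbb W_{i-1}$ has a $c$-edge of color $\chi$ from $t$ to $t'$;
- if $\chi=\chi_i$, then $(S\cup(\{t\}\times I))\cdot c\subseteq S'$.

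The *base* of a vertex is the subset of $B$ reached by repeatedly taking first components. A vertex is a *start* vertex if its base contains $I_0$. It is *safe* if its base is disjoint from $F_0$.

For a position $\mathbb X$, we write $\mathbb X\to\mathbb W_i$ if some homomorphism from $\mathbb X$ to $\mathbb W_i$ sends $a$ to a start vertex and $b$ to a safe vertex.

### 4.2 One template for each move

**Lemma 4.2.** *Let $\mathbb X$ be a position.*

1. *$\mathbb X\to\mathbb W_0$ if and only if $\mathbb X$ is not lost.*
2. *For $i\ge1$, $\mathbb X\to\mathbb W_i$ if and only if some move answering $\chi_i$ leads from $\mathbb X$ to a position $\mathbb X'$ with $\mathbb X'\to\mathbb W_{i-1}$.*

*Proof.* (1) Along a red $Q_0$-path that begins in a start vertex, the successive sets contain the successive states of an accepting run. Such a path cannot end in a safe vertex. Conversely, if $\mathbb X$ is not lost, send $x$ to the set of states that $\mathcal B$ can reach from $I_0$ along red paths, possibly empty, from $a$ to $x$.

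(2) Let $x\mapsto(h(x),S(x))$ witness $\mathbb X\to\mathbb W_i$. Then $h$ witnesses $\mathbb X\to\mathbb W_{i-1}$. Consider a request $(x,y,Q)$ of color $\chi_i$, caused by a path $x=x_0,\dots,x_m=y$ with an accepting run $q_0,\dots,q_m$. The definition of edges gives $(h(x),q_l)\in S(x_l)$ for $l=1,\dots,m$. By (♥), $\mathbb W_{i-1}$ has a $Q$-path of the other color from $h(x)$ to $h(y)$. Fugitive serves the request with the label of this path, and $h$ extends to the fresh vertices.

Conversely, let $h$ witness $\mathbb X'\to\mathbb W_{i-1}$. For a vertex $y$ of $\mathbb X$, let $S(y)$ consist of all pairs $(h(x),q)$ such that some nonempty path of color $\chi_i$ in $\mathbb X$, from $x$ to $y$, can take $\mathcal A$ from $I$ to $q$. If $q$ is final for $Q$, then $\mathbb X'$ has a $Q$-path of the other color from $x$ to $y$, and its image under $h$ gives (♥). So $(h(y),S(y))$ is a vertex of $\mathbb W_i$. The map $y\mapsto(h(y),S(y))$ preserves edges by the definition of $S$, and it has the same bases as $h$. ∎

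For odd $k$, the moves $1,\dots,k$ answer the colors $\chi_k,\dots,\chi_1$. Applying the lemma repeatedly, we get:

**Corollary 4.3.** *Let $k$ be odd. A word $w\in Q_0$ is $k$-hopeless if and only if $\mathbb W_k$ has no green path labeled $w$ from a start vertex to a safe vertex.*

*Proof of the upper bound in Theorem 1.2.* Let $n$ bound the sizes of $\mathcal A$, $\mathcal B$ and $\Sigma$. Then $|\mathbb W_0|\le2^n$ and $|\mathbb W_i|\le|\mathbb W_{i-1}|\cdot2^{n|\mathbb W_{i-1}|}$. So $\mathbb W_{k-1}$ can be constructed in space $\exp_k(n^{O(1)})$. The same space suffices to store a vertex of $\mathbb W_k$, to test (♥), and to test for an edge.

We guess a green $Q_0$-path in $\mathbb W_k$ from a start vertex to a safe one, edge by edge. By Lemma 3.1 and Corollary 4.3, it exists exactly when $k$-determinacy fails. Savitch's theorem removes the nondeterminism. ∎

### 4.3 Joins

The rewriting needs one more property of the templates. Let $\sqcup$ be union on $\mathbb W_0$, and put $(t,S)\sqcup(t',S')=(t\sqcup t',\,S\cup S')$.

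**Lemma 4.4.** *If $v,v'$ are vertices of $\mathbb W_i$, then so is $v\sqcup v'$. For every nonempty path from $u$ to $v$ there is a path from $u$ to $v\sqcup v'$ with the same colored label.*

*Proof.* We use induction on $i$. For the second claim it is enough to redirect the last edge. Both claims are clear for $i=0$.

Let $v=(t,S)$ and $v'=(t',S')$. The paths required by (♥) for $v$ and for $v'$ are nonempty, because no view contains the empty word. By induction they can be redirected to $t\sqcup t'$, so $v\sqcup v'$ satisfies (♥). An edge into $v$ can be redirected to $v\sqcup v'$ as well. Its first condition is kept by induction, and its second because $S\subseteq S\cup S'$. ∎

## 5. The Interrogation. Proof of Theorem 1.3

Now we only see the views. We are given a set $U$ of vertices, a relation $E_Q\subseteq U^2$ for each view $Q$, and two vertices $a,b\in U$.

Two players make opposite claims. Green says that the hidden database has a $Q_0$-path from $a$ to $b$, and Red denies it. A referee asks them to present paths. When the edges presented by one player form a $Q$-path, the referee can check its endpoints against $E_Q$ and ask the other player for such a path too. The key point is that the referee needs to remember only a bounded number of vertices.

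### 5.1 Records

We define *$i$-records* and their *types*, which are vertices of $\mathbb W_i$. A $0$-record is a set $P\subseteq B$, and is its own type.

For $i\ge1$, an $i$-record is a pair $(\rho,L)$, where $\rho$ is an $(i-1)$-record and $L$ is a list of *entries* $(z,\sigma,q)$. In an entry, $z\in U$, $\sigma$ is an $(i-1)$-record, and $q\in A$. The *key* of the entry is $(\mathrm{type}(\sigma),q)$. We require that the keys in $L$ be distinct, and that
$$\mathrm{type}(\rho,L):=(\mathrm{type}(\rho),\ \{\text{keys of entries of }L\})$$
be a vertex of $\mathbb W_i$. Since keys are distinct, the size of an $i$-record is bounded independently of $U$.

We join $0$-records by union. We join $(\rho,L)$ and $(\rho',L')$ by joining $\rho$ with $\rho'$, concatenating the lists, and keeping the first entry for each key. The type of the result is the join of the types, so by Lemma 4.4 the result is a record. We write $\sqcup$ for this operation too.

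### 5.2 The referee

The referee runs the following mutually recursive procedures, for $0\le i\le k$. Each takes an $i$-record attached to $x$ and returns one attached to $y$.

> **function** $\mathrm{Walk}_i(x,\rho,Q,y)$
>
> Player $\chi_i$ presents a path from $x$ to $y$, with an accepting run of the automaton for $Q$, one edge at a time. Repeat:
>
> 1. Ask him for the next transition of the run. Let $c$ be its letter. He also names the next vertex $x'\in U$. If the transition reaches a final state, he may instead declare this edge the last one, and then $x':=y$.
> 2. Put $\rho:=\mathrm{Step}_i(x,\rho,c,\chi_i,x')$ and $x:=x'$.
> 3. If this was the last edge, return $\rho$.

> **function** $\mathrm{Step}_0(x,P,c,\chi,y)$
>
> Return $P\cdot c$ if $\chi$ is red, and $\emptyset$ otherwise.

> **function** $\mathrm{Step}_i(x,(\rho,L),c,\chi,y)$, for $i\ge1$
>
> 1. Put $\rho':=\mathrm{Step}_{i-1}(x,\rho,c,\chi,y)$.
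> 2. If $\chi\ne\chi_i$, return $\rho'$ paired with the empty list.
> 3. Take the entries of $L$, together with the entries $(x,\rho,q)$ for $q\in I$. Replace each of them, say $(z,\sigma,q)$, by all $(z,\sigma,q')$ with $q\xrightarrow{c}q'$. Keep the first entry for each key, and call the resulting list $L'$.
> 4. For each $(z,\sigma,q)$ in $L'$ such that $q$ is a final state of some view $Q$:
>    - if $(z,y)\notin E_Q$, stop the game; player $\chi_i$ loses;
>    - otherwise put $\rho':=\rho'\sqcup\mathrm{Walk}_{i-1}(z,\sigma,Q,y)$.
> 5. Return $(\rho',L')$.

Let $\rho_{\rm init}$ be the $k$-record with base $I_0$ and all lists empty. The game of *Interrogation* is the execution of $\mathrm{Walk}_k(a,\rho_{\rm init},Q_0,b)$. Since $k$ is odd, this outermost path is presented by Green. Apart from the test in line 4, the winner is decided as follows.

- A player who has no transition to offer loses.
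- If the outermost call returns, Red wins if the type of the result is safe, and Green wins otherwise.
- A question asked by $\mathrm{Walk}_i$ has priority $i$. In an infinite play, player $\chi_i$ loses, where $i$ is the highest priority that occurs infinitely often.

This is a parity game in which Green is Even.

### 5.3 Who wins

The first lemma holds whatever the players say.

**Lemma 5.1.** *If a call of $\mathrm{Step}_i$ with letter $c$ and color $\chi$ returns, then its result is an $i$-record, and $\mathbb W_i$ has a $c$-edge of color $\chi$ from the type of the argument to the type of the result. If a call of $\mathrm{Walk}_i$ for $Q$ returns, then $\mathbb W_i$ has a $Q$-path of color $\chi_i$ from the type of the argument to the type of the result.*

*Proof.* We use induction on $i$. The claim about $\mathrm{Walk}_i$ follows from the one about $\mathrm{Step}_i$, and the claim about $\mathrm{Step}_0$ is clear.

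Let $i\ge1$. After line 1, $\mathbb W_{i-1}$ has the required edge from $\mathrm{type}(\rho)$ to $\mathrm{type}(\rho')$. This suffices if the call returns in line 2. Otherwise each walk in line 4 gives a $Q$-path of color $\chi_{i-1}$ from $\mathrm{type}(\sigma)$ to the type of its result. By Lemma 4.4, the edge and all these paths can be redirected to the type of the final $\rho'$. The paths give (♥), so $(\rho',L')$ is a record. The edge gives the first edge condition of Definition 4.1, and line 3 gives the second. ∎

Now let $U$ be the vertex set of a database $\mathbb D$, and let $E_Q=Q(\mathbb D)$. A player is *honest* if, in each of his walks, he fixes a real $Q$-path of $\mathbb D$ with an accepting run and presents it. In a walk called from line 4 this is always possible, since $(z,y)\in E_Q$ has just been checked. So Red can always be honest, and Green can be honest whenever $(a,b)\in Q_0(\mathbb D)$.

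**Lemma 5.2.** *An honest player wins every play in which the outermost call does not return. If Red is honest and this call returns a record whose type is not safe, then $(a,b)\in Q_0(\mathbb D)$.*

*Proof.* Let $\chi$ be the color of the honest player. We define when a record is *true at* a vertex $x$.

- If $\chi$ is green, every $0$-record is true at $x$. If $\chi$ is red, $P$ is true at $x$ when, for each $q\in P$, some path of $\mathbb D$ from $a$ to $x$, possibly empty, can take $\mathcal B$ from $I_0$ to $q$.
- An $i$-record $(\rho,L)$ is true at $x$ when $\rho$ is true at $x$ and, for each entry $(z,\sigma,q)$, the record $\sigma$ is true at $z$. If $\chi_i=\chi$, we also require for each entry that some path of $\mathbb D$ from $z$ to $x$ can take $\mathcal A$ from $I$ to $q$.

The record $\rho_{\rm init}$ is true at $a$, and a join of records true at $x$ is true at $x$. Every edge of color $\chi$ passed to Step was presented by the honest player, so it is an edge of $\mathbb D$. The paths mentioned in the definition are only ever extended by such edges. By induction on the execution, every record passed to a procedure is true at its vertex $x$, and every result is true at its vertex $y$. In the same way, the entries of $L'$ satisfy the above requirements at $y$.

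Hence, when $\chi_i=\chi$, the test in line 4 succeeds. The honest player also always has a transition to offer.

Consider an infinite play, and let $i$ be the highest priority occurring infinitely often. There are finitely many questions of higher priority. So there are finitely many calls of $\mathrm{Step}_j$ with $j>i$, and thus finitely many calls of $\mathrm{Walk}_i$. One of the latter must ask infinitely many questions. Honest paths are finite, so $\chi_i\ne\chi$, and the honest player wins.

Finally, the result of the outermost call is true at $b$. If Red is honest and its base contains a state of $F_0$, then $\mathbb D$ has a $Q_0$-path from $a$ to $b$. ∎

**Lemma 5.3.** *If $(a,b)\notin Q_0(\mathbb D)$, then Red has a winning strategy. If some path of $\mathbb D$ from $a$ to $b$ is labeled with a $k$-hopeless word $w\in Q_0$, then Green has a winning strategy.*

*Proof.* In the first case Red plays honestly and wins by Lemma 5.2.

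In the second case Green plays honestly and presents this path in the outermost walk. Suppose the walk returns. By Lemma 5.1, $\mathbb W_k$ has a green path labeled $w$ from the start vertex $\mathrm{type}(\rho_{\rm init})$ to the type of the result. By Corollary 4.3 this type is not safe, so Green wins. He wins all other plays by Lemma 5.2. ∎

### 5.4 The formula

The depth of recursion and the sizes of records are bounded independently of $U$. So a configuration of the referee consists of a control state from a fixed finite set and a tuple of $m$ vertices, for a fixed $m$. Between two questions the referee does a bounded amount of work. He only copies vertices and tests whether pairs of them belong to some $E_Q$. In particular, he never compares vertices for equality.

We may assume that $\mathbb D$ has an isolated vertex $*$, since adding one changes no answers. Call a vertex *hidden* if it occurs in no view. Replacing all hidden vertices by $*$ changes the outcome of no test, so it does not change the winner. The game can therefore be played on the vertices of $\mathcal Q(\mathbb D)$ together with $*$, and the occurrences of $*$ can be kept in the control state. If $a$ or $b$ is hidden, then Red wins, because by Lemma 5.3 he wins after that vertex is replaced by $*$.

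The game is thus first order definable in $\mathcal Q(\mathbb D)$, with one set of tuples for each control state. Substituting these definitions into the formula of Fact 2.1 gives an LFP formula $\Phi_k(a,b)$ saying that Green wins. The construction is effective.

By Lemma 5.3, $\Phi_k(\mathcal Q(\mathbb D))\subseteq Q_0(\mathbb D)$. If $\mathcal Q$ $k$-determines $Q_0$, then every word of $Q_0$ is $k$-hopeless by Lemma 3.1, and Lemma 5.3 gives the opposite inclusion. This proves Theorem 1.3. ∎

## 6. The Reduction

It remains to prove the lower bound. Fix an odd $k$ and a deterministic one-tape Turing machine $M$ deciding a problem in $k$-ExpSpace. Given an input $x$ with $|x|\ge2$, choose $n\ge|x|$, polynomial in $|x|$, so that $M$ stays within $\exp_k(n)$ cells. We assume that an accepting configuration is its own successor. Put $n_j=\exp_j(n)$.

### 6.1 Rows

Configurations are words over a fixed alphabet $\Delta$, as usual. For a pair $s$, write $\mathrm{old}(s)$ and $\mathrm{new}(s)$ for its two components, and extend this notation to words of pairs. We use two fixed regular languages.

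- $\mathit{Next}\subseteq(\Delta\times\Delta)^+$ consists of the words whose old part is a configuration and whose new part is its successor.
- $\mathit{Inc}=(1,0)^*(0,1)\big((0,0)+(1,1)\big)^*+(1,\infty)^+$. Here the new part is the old part plus one, in binary with the least significant bit first. The symbol $\infty$ signals overflow.

The alphabet $\Gamma$ has three kinds of letters.

- *Digits* $0,\dots,n-1$. They have level 0.
- *Brackets* $\langle^j_s$ and $\rangle^j_s$ of level $j$, for $1\le j\le k+2$. The *symbol* $s$ ranges over $\{0,1\}\times\{0,1,\infty\}$ for $j\le k$, over $\Delta\times\Delta$ for $j=k+1$, and over a one-element set for $j=k+2$.
- *Markers* $\mathrm{in}^j_e$ and $\mathrm{out}^j_e$, for $1\le j\le k$ and $e\in\{0,1\}$.

Let $\Lambda_j$ be the set of digits and brackets of level at most $j$.

**Definition 6.1.** A *0-row* is a digit. For $1\le j\le k+2$, a *$j$-row* is a word
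$$r=\langle^j_{s_0}\,r_0\,\rangle^j_{s_0}\ \cdots\ \langle^j_{s_m}\,r_m\,\rangle^j_{s_m},\qquad m\ge1,$$
whose *addresses* $r_0,\dots,r_m$ are $(j-1)$-rows, and which satisfies the conditions below. Each bracketed factor is a *cell*. By $\mathrm{old}(r)$ and $\mathrm{new}(r)$ we mean the two parts of $s_0\cdots s_m$.

- If $j\le k$, then $s_0\cdots s_m\in\mathit{Inc}$. If $j=k+1$, then $s_0\cdots s_m\in\mathit{Next}$.
- If $j=1$, then the addresses are $0,1,\dots,n-1$.
- If $2\le j\le k+1$, then $\mathrm{old}(r_0)\in0^+$ and $\mathrm{old}(r_m)\in1^+$.
- If $j=k+2$, then $\mathrm{old}(r_0)$ is the initial configuration on $x$, padded with any number of blanks, and $\mathrm{old}(r_m)$ is accepting.

All 0-rows and 1-rows are *correct*. A row of higher level is *correct* if its addresses are correct and $\mathrm{new}(r_i)=\mathrm{old}(r_{i+1})$ for all $i<m$. The *value* of a digit is the digit itself. For $1\le j\le k$, the value of a $j$-row $r$ is the number written in binary as $\mathrm{old}(r)$.

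**Observation 6.2.** *For $1\le j\le k+1$, the addresses of a correct $j$-row have the values $0,1,\dots,n_{j-1}-1$, in this order. For $j\le k$, the values of correct $j$-rows are exactly the numbers below $n_j$. A correct $(k+2)$-row exists if and only if $M$ accepts $x$.*

*Proof.* The first two claims follow by induction on $j$. For $j\ge2$, the addresses begin with zero, grow by one, cannot continue after an overflow, and end with the largest value. So a correct $(k+1)$-row holds a configuration of length $n_k$, and a correct $(k+2)$-row lists an accepting run. Conversely, every accepting run can be listed in this way. ∎

The set $\mathit{Row}_j$ of all $j$-rows, correct or not, has a regular expression of size polynomial in $n$. To see this, build the expressions level by level, together with the two variants needed for a first and a last address. Level 1 needs $O(n^2)$ letters. For the next level, take an expression for the allowed words $s_0\cdots s_m$, with the first and last symbols singled out, and substitute cells for symbols. These expressions for symbols have constant size, except the one for the initial configuration, which has size $O(|x|)$.

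### 6.2 Challenges and justifications

Correctness of rows can be reduced to claims that two rows have different values. A *challenge* is a word that leads from the end of one $j$-row to the beginning of another, and demands that they differ. For $0\le j\le k$, the language $T_j$ of challenges is the union of:

- **(a)** $\rangle^{j+1}_s\ \Lambda_{j+1}^*\ \rangle^{j+2}_t\ \langle^{j+2}_{t'}\ \Lambda_{j+1}^*\ \langle^{j+1}_{s'}$, for all $s,s',t,t'$ with $\mathrm{new}(s)\ne\mathrm{old}(s')$;
- **(b)** $\rangle^{j+1}_s\ \Lambda_{j+1}^*\ \mathrm{in}^{j+1}_e$, for all $s,e$ with $\mathrm{old}(s)\ne e$;
- **(c)** $\mathrm{out}^{j+1}_e\ \Lambda_{j+1}^*\ \langle^{j+1}_s$, for all $s,e$ with $\mathrm{old}(s)\ne e$.

Parts (b) and (c) are present only for $j<k$. For $1\le j\le k$, the language of *justifications* is
$$J_j=\mathrm{in}^j_0\ \mathit{Row}_{j-1}\ \mathrm{out}^j_1\ +\ \mathrm{in}^j_1\ \mathit{Row}_{j-1}\ \mathrm{out}^j_0 .$$

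The word $\mathrm{in}^j_e\,p\,\mathrm{out}^j_{1-e}$ claims that, at address $p$, the row on its left has bit $e$ and the row on its right has bit $1-e$. Parts (b) and (c) of $T_{j-1}$ then challenge this claim. In this way each move goes one level down.

### 6.3 The views and the query

Each $\gamma\in\Gamma$ gets a *cold* copy $\gamma^C$ and a *warm* copy $\gamma^W$. For a language $L$ over $\Gamma$, let $L^C$ and $L^W$ be its cold and warm copies. Put $\Sigma_0=\Gamma^C\cup\Gamma^W$ and $\Sigma=\Sigma_0\cup\{\alpha,\beta\}$. Let $\mathit{Clash}=\bigcup_{d<n}d\,T_0\,d$.

The set $\mathcal Q$ consists of the following views:

1. $\alpha+\beta$;
2. $\gamma^C+\gamma^W$, for each $\gamma\in\Gamma$;
3. $T_j^C+J_j^W$ for odd $j$, and $T_j^W+J_j^C$ for even $j$, where $1\le j\le k$;
4. $Q_{bad}=\alpha\,\Sigma_0^*\,\Gamma^W\,\Sigma_0^*\ +\ \beta\,\Sigma_0^*\,\Gamma^C\,\Sigma_0^*\ +\ \beta\,\Sigma_0^*\,\mathit{Clash}^W\,\Sigma_0^*$.

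The query is
$$Q_0=\alpha\,\mathit{Row}_{k+2}^C+Q_{bad}.$$
All these expressions are computable from $x$ in polynomial time.

## 7. The Structure of the Proof of Correctness

**Lemma 7.1.**

1. *If $M$ accepts $x$, then $\mathcal Q$ does not even finitely determine $Q_0$.*
2. *If $\mathcal Q$ does not $k$-determine $Q_0$, then $M$ accepts $x$.*

Two databases with equal views form a ladder $\mathbb D,\mathbb D',\mathbb D,\mathbb D',\dots$, so $k$-determinacy implies determinacy. By the lemma, $\mathcal Q$ therefore $k$-determines $Q_0$ exactly when $M$ rejects $x$. As $k$-ExpSpace is closed under complement, this gives the lower bound in Theorem 1.2.

We prove (1) in Section 8, by justifying every challenge truthfully. We prove (2) in Section 9, by showing that $k$ moves expose any false justification.

## 8. When the Machine Accepts

We build a finite structure $\mathbb H$ over $\Gamma$. Start with a simple path from $a'$ to $b$ labeled with a correct $(k+2)$-row. Then, for $j=k,k-1,\dots,1$, add one $J_j$-path with fresh inner vertices for each pair joined by a $T_j$-path. Call these new paths *$j$-strands*. Their labels will be chosen below, and will contain only correct rows.

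A *body* is either the initial path or a strand without its two marker edges. Bodies are vertex-disjoint, so a path without markers lies in a single body. A *$j$-block* is an occurrence of a $j$-row as an address or as the body of a $(j+1)$-strand. It is a maximal path labeled over $\Lambda_j$.

We maintain the following invariant.

> (♠) Each $j$-strand leads from the end of a $j$-block $r$ to the beginning of a $j$-block $r'$. If its label is $\mathrm{in}^j_e\,p\,\mathrm{out}^j_{1-e}$ and $p$ has value $v$, then bit number $v$ of $\mathrm{old}(r)$ is $e$, and bit number $v$ of $\mathrm{old}(r')$ is $1-e$.

**Lemma 8.1.** *Let $0\le j\le k$, and suppose the strands of all levels above $j$ have been added and satisfy (♠). Then every $T_j$-path leads from the end of a $j$-block to the beginning of a $j$-block with a different value.*

*Proof.* A path of form (a) lies in one body. It joins the addresses of two cells, with symbols $s$ and $s'$, that belong to two consecutive addresses of a correct $(j+2)$-row. If the addresses of the two cells had equal values, correctness would give $\mathrm{new}(s)=\mathrm{old}(s')$.

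A path of form (b) ends with the first edge of a $(j+1)$-strand, with some body $p$. The rest of the path lies in the $(j+1)$-block $r$ at whose end this strand begins. So the path starts at the end of the address of a cell of $r$ whose old bit is not $e$. By (♠), this address and $p$ have different values. Form (c) is symmetric. ∎

For $j\ge1$, two correct $j$-rows with different values differ at some bit $v<n_{j-1}$. Taking for $p$ a correct $(j-1)$-row of value $v$, we can choose each $j$-strand so that (♠) holds. This completes the construction.

Strands of level at most $j$ create no new $T_j$-paths. Indeed, their markers do not occur in $T_j$, and their bodies have no bracket of level $j+1$, while the marker-free part of each word of $T_j$ has one. Also, the only $J_j$-paths in $\mathbb H$ are the $j$-strands. Hence
$$T_j(\mathbb H)=J_j(\mathbb H)\qquad\text{for }1\le j\le k.$$
By Lemma 8.1 for $j=0$, there is no $\mathit{Clash}$-path in $\mathbb H$.

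Take a new vertex $a$. Let $\mathbb D$ be the cold copy of $\mathbb H$ with an edge $\alpha(a,a')$, and let $\mathbb D'$ be the warm copy with an edge $\beta(a,a')$. The views of kinds 1–3 agree on $\mathbb D$ and $\mathbb D'$, and $Q_{bad}$ is empty on both. But $(a,b)\in Q_0(\mathbb D)$, while $Q_0(\mathbb D')=\emptyset$. This proves Lemma 7.1(1).

## 9. When Fugitive Survives

Let $\mathbb D_0,\dots,\mathbb D_k$ be a ladder, and let $(a,b)\in Q_0(\mathbb D_0)\setminus Q_0(\mathbb D_k)$. Since $Q_{bad}$ is a view, $Q_{bad}(\mathbb D_i)\subseteq Q_{bad}(\mathbb D_k)\subseteq Q_0(\mathbb D_k)$. So
$$(a,b)\notin Q_{bad}(\mathbb D_i)\quad\text{for all } i.\tag{$*$}$$
In particular, $\mathbb D_0$ has an edge $\alpha(a,a')$ and a path from $a'$ to $b$ labeled with a cold $(k+2)$-row.

Call an edge of $\mathbb D_i$ *relevant* if it lies on a path from $a'$ to $b$ labeled over $\Sigma_0$. Let $\mathbb H_i$ be the structure over $\Gamma$ formed by the relevant edges, with temperatures forgotten. The views of kind 2 give $\mathbb H_0\subseteq\mathbb H_1\subseteq\dots\subseteq\mathbb H_k$.

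### 9.1 Every challenge is answered in time

**Lemma 9.1.** *There is no $\mathit{Clash}$-path in $\mathbb H_k$. For $1\le j\le k$ we have $T_j(\mathbb H_{k-j})\subseteq J_j(\mathbb H_{k-j+1})$.*

*Proof.* By view 1, $\mathbb D_1$ contains $\alpha(a,a')$ or $\beta(a,a')$. It also contains a copy of our $(k+2)$-row from $a'$ to $b$, in some temperatures. If it contained $\alpha(a,a')$, then $(a,b)$ would be in $Q_0(\mathbb D_1)$, whether or not this copy is entirely cold. This is impossible, because $\mathbb D_1\subseteq\mathbb D_k$.

So $\mathbb D_i$ contains $\alpha(a,a')$ for all even $i$, and $\beta(a,a')$ for all odd $i$. By $(*)$, the relevant edges of $\mathbb D_i$ are all cold for even $i$ and all warm for odd $i$. The third summand of $Q_{bad}$ now excludes a $\mathit{Clash}$-path in $\mathbb H_k$.

Let $(y,z)\in T_j(\mathbb H_{k-j})$, and suppose $j$ is odd. Then $k-j$ is even, so the witnessing path is cold. Thus $(y,z)$ belongs to the view $T_j^C+J_j^W$ in $\mathbb D_{k-j}$, and hence in $\mathbb D_{k-j+1}$. There the witnessing path consists of relevant edges, because $y$ and $z$ are vertices of $\mathbb H_{k-j+1}$. So it is warm, and it is a $J_j^W$-path. For even $j$, exchange cold and warm. ∎

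### 9.2 No justification is false

**Lemma 9.2.** *For $0\le j\le k$:*

1. *If $r\,u\,r'$ labels a path in $\mathbb H_{k-j}$, where $r,r'$ are correct $j$-rows and $u\in T_j$, then $r$ and $r'$ have different values.*
2. *Every row of level at most $j+2$ that labels a path in $\mathbb H_{k-j}$ is correct.*

*Proof.* We use induction on $j$.

(1) For $j=0$ this says that $\mathbb H_k$ has no $\mathit{Clash}$-path. Let $j\ge1$. By Lemma 9.1, $\mathbb H_{k-j+1}$ has a path labeled
$$r\ \mathrm{in}^j_e\ p\ \mathrm{out}^j_{1-e}\ r',$$
where $p$ is a $(j-1)$-row. By (2) for $j-1$, the row $p$ is correct. Let $v$ be its value.

By Observation 6.2, $r$ has a cell whose address has value $v$. If the old bit of this cell were not $e$, the word between this address and $p$ would be a challenge of form (b) in $T_{j-1}$. That would contradict (1) for $j-1$. So bit $v$ of $\mathrm{old}(r)$ is $e$. In the same way, using form (c), bit $v$ of $\mathrm{old}(r')$ is $1-e$. The two values differ.

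(2) Rows of level at most $j+1$ that label paths in $\mathbb H_{k-j}$ are correct. For $j=0$ this holds by definition. Otherwise it follows from (2) for $j-1$, since $\mathbb H_{k-j}\subseteq\mathbb H_{k-j+1}$.

Now take a $(j+2)$-row that labels a path in $\mathbb H_{k-j}$, and two of its consecutive addresses $r_i,r_{i+1}$. Both are correct, so both have $n_j$ cells. Suppose $\mathrm{new}(r_i)$ and $\mathrm{old}(r_{i+1})$ differ at position $v$. Then the addresses of value $v$ in $r_i$ and in $r_{i+1}$ are separated by a challenge of form (a) in $T_j$. This contradicts (1). ∎

For $j=k$, part (2) says that the $(k+2)$-row in $\mathbb H_0$ is correct. By Observation 6.2, $M$ accepts $x$. This proves Lemma 7.1(2), and completes the proof of Theorem 1.2. ∎

## 10. Where the Hierarchy Ends

*Proof of Proposition 1.4.* (1) The case $k=1$ is the definition of monotone determinacy. Every $(k+2)$-ladder begins with a $k$-ladder and has $\mathbb D_k\subseteq\mathbb D_{k+2}$, so $k$-determinacy implies $(k+2)$-determinacy. That it implies determinacy was noted in Section 7. Finite ladders suffice by Lemma 3.1.

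(2) Otherwise Theorem 1.2 would give $(k+2)$-ExpSpace $=$ $k$-ExpSpace, contrary to the space hierarchy theorem.

(3) With finite views, each position allows finitely many moves, up to the names of fresh vertices. Suppose some $w\in Q_0$ is $k$-hopeless for no $k$. By König's lemma there is an infinite play from $w$ in which no position is lost. The green and red parts of its union have the same views, and only the green part has a $Q_0$-path from $a$ to $b$. This contradicts determinacy.

So every $w\in Q_0$ is $k$-hopeless for some $k$, and Lemma 5.3 gives the stated equality. If $Q_0$ is finite, take the largest of these finitely many numbers $k$ and apply Lemma 3.1.

(4) For finite languages the property coincides with determinacy, by (1) and (3). So it is undecidable by [GMO19]. It is recursively enumerable, since the algorithm of Section 4 is uniform in $k$. Determinacy is co-r.e.-hard [GMO18], and so is not recursively enumerable. The two properties therefore differ. ∎
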